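# Volume Under the Ordered ROC Surface (VUS) With Many Classes: A Tracy–Widom Null Limit and Distribution-Free Intervals of Nearly Optimal Null Length

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The volume under the ROC surface (VUS) measures how well a marker orders $k$ classes. Inference on it usually rests on an unbiased estimate and its variance. We study what happens when $k$ is too large for this approach. Let each class have $n$ continuous observations, put $T=k^3/n^2$, and fix $\epsilon>0$. Under the null hypothesis of identical classes, the ratio of the sample VUS to its mean has a Kardar–Parisi–Zhang (KPZ) limit law when $T$ has a finite positive limit. If $T\to\infty$ and $k\le n^{1-\epsilon}$, its logarithm is asymptotic to $-T/24$, and the coverage of the Wald interval tends to zero. If also $k=o(n^{7/9}/\log^{1/3}n)$, this logarithm has Tracy–Widom fluctuations. We then construct by dynamic programming a confidence interval that is valid for all $k$, all $n$ and all continuous class distributions. For $n^{2/3}\le k\le n^{1-\epsilon}$, its null length on the logarithmic scale is $\mathcal O_P(T\log^4n)$. Conversely, for $k\le n$ and large $T$, every valid interval of level above $1/2$ needs null logarithmic length of order $T/\log^3T$.

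**INDEX TERMS** Volume under the ROC surface (VUS), dynamic programming, confidence interval, directed polymer, Tracy–Widom distribution.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $k$, $n$ | Number of classes, and sample size of each class |
| $K$, $N$, $T$ | $k+1$, $nk$, and $k^3/n^2$ |
| $\theta$, $\hat\theta$ | Population and sample VUS |
| $F_i$, $\hat F_i$ | Distribution and empirical measure of Class $i$ |
| $H_0$ | The hypothesis $F_1=\dots=F_k$ |
| $W$ | $k!\,\hat\theta$ |
| $\mathcal I(\cdot)$ | Indicator function |
| $\Rightarrow$ | Convergence in distribution |
| $c$, $C$ | Positive constants that may change from line to line |

## I. INTRODUCTION

Receiver operating characteristic (ROC) analysis is the standard way to assess a diagnostic marker. For $k$ ordered classes, its summary index is the VUS [1], [2], the probability that $k$ observations, one from each class, fall in the correct order. The sample VUS is also the Terpstra–Magel statistic for ordered alternatives [3].

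Much work has gone into making inference on the VUS scale. Nakas and Yiannoutsos [2] gave its variance, and Waegeman *et al.* [4] gave faster algorithms. Liu, Xu, Sun and Zhang [5] computed an unbiased variance estimate by dynamic programming, with confidence intervals as the purpose, and raised the question of large $k$. The exact null distribution for three classes is treated in [6]. To our knowledge, the published limit theory keeps $k$ fixed.

With many classes, the VUS of an uninformative marker is $1/k!$, so only relative accuracy is meaningful. Hoeffding's inequality [7] gives valid intervals, but their upper endpoint is at least of order $1/n$, far above $1/k!$. It is therefore natural to ask how the sample VUS behaves for large $k$, and how accurate any valid interval can be.

We address both questions when $T=k^3/n^2$ is not small. The results are as follows.

1. Under $H_0$, $\hat\theta/\theta$ has a KPZ limit when $T$ converges to a positive number. When $T\to\infty$ and $k=o(n^{7/9}/\log^{1/3}n)$, $\log(\hat\theta/\theta)$ is centered at $-T/24$ and has Tracy–Widom fluctuations of size $(T/2)^{1/3}$ (Theorem 1).
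2. A dynamic program with $\mathcal O(N^2)$ operations gives a finite-sample interval for arbitrary continuous distributions. Under $H_0$, for $n^{2/3}\le k\le n^{1-\epsilon}$, its logarithmic length is $\mathcal O_P(T\log^4n)$ (Theorem 2).
3. For $k\le n$ and large $T$, there are alternatives that cannot be reliably distinguished from $H_0$ and that raise $\log\theta$ by $cT/\log^3T$ (Theorem 3).

Thus, in their common range, the optimal null length is $T$ up to logarithmic factors. It is set by the displacement of $\log\hat\theta$, which is much larger than its fluctuations.

The starting point is that the update rule in [5, Eq. (40)] is the recursion of the strict-weak directed polymer [8], [9]. Jeong and Pernice [10] noted this connection for subsequence counts of binary strings. The Tracy–Widom limits in [8], [9] concern gamma weights and a fixed aspect ratio. For lattice polymers with weights close to one, the KPZ crossover is due to Alberts, Khanin and Quastel [11], and Tracy–Widom limits were obtained by Lindeberg replacement in [12], [13]. None of these results covers the VUS. We also use replacement, but we replace a whole class at a time and compare Laplace transforms by inequalities.

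Section II fixes the notation. Section III compares the VUS with a solvable model, and Section IV derives the null limits. Sections V and VI give the interval and the lower bound. Section VII discusses the limits of the results, and Section VIII concludes.

## II. VOLUME UNDER THE ORDERED $k$-CLASS ROC SURFACE

### A. DEFINITIONS

We observe $k\ge2$ independent i.i.d. samples of size $n$ from continuous distributions $F_1,\dots,F_k$. For finite measures $\mu_1,\dots,\mu_k$, write

$$\Theta(\mu_1,\dots,\mu_k)=\int \mathcal I(x_1<\dots<x_k)\prod_{i=1}^k\mu_i(dx_i).$$

Then $\theta=\Theta(F_1,\dots,F_k)$, and $\hat\theta=\Theta(\hat F_1,\dots,\hat F_k)$ is unbiased for $\theta$. A *chain* is an increasing sequence with one point from each of some consecutive classes. For $0\le i<j\le K$ and $x<y$, define

$$Z_{ij}(x,y)=\int\mathcal I(x<x_{i+1}<\dots<x_{j-1}<y)\prod_{l=i+1}^{j-1}\mu_l(dx_l),$$

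with $Z_{i,i+1}=1$.

Under $H_0$ we have $\theta=1/k!$ and $W=\hat\theta/\theta$. Our statistics depend only on ranks, so we then take every $F_i$ uniform on $[0,1]$.

*Remark 1:* The case of small $T$ is elementary. Let $p_S$ be the joint density of those order statistics of $k$ uniform variables whose indices lie in $S$. Sorting pairs of chains by their shared observations gives $\mathbb EW^2\le\sum_Sn^{-|S|}\int p_S^2$ under $H_0$. The Dirichlet integral and $\sum_j\binom{2j}{j}z^j=(1-4z)^{-1/2}$ give

$$\sum_{|S|=r}\int p_S^2=\frac{\sqrt\pi\,(k!)^2}{2^r\,\Gamma(\frac{r+1}2)\,(k-r)!\,\Gamma(K-\frac r2)}\le\frac{\sqrt\pi\,K^{3r/2}}{2^r\,\Gamma(\frac{r+1}2)}.$$

Hence $W\to1$ in mean square when $T\to0$.

### B. THE LIMIT LAWS

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy point process. The distribution function $F_{\rm TW}$ of $\mathfrak a_1$ is the Tracy–Widom GUE law.

Let $\mathcal Z$ solve the stochastic heat equation $\partial_\tau\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\dot{\mathcal W}$ with $\mathcal Z(0,\cdot)=\delta_0$, where $\dot{\mathcal W}$ is space-time white noise. Its logarithm solves the KPZ equation. We use the identity [14, Theorem 2.1]

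$$\mathbb E\exp\big(-ue^{\tau/24}\mathcal Z(\tau,0)\big)=\mathbb E\prod_{i\ge1}\frac1{1+u\exp((\tau/2)^{1/3}\mathfrak a_i)},\qquad u\ge0.\tag{1}$$

## III. COMPARISON WITH A SOLVABLE MODEL

### A. A REGULARITY LEMMA

For measures on $(0,1)$, the volume is linear in each class:

$$\Theta=\int h_i\,d\mu_i,\qquad h_i(x)=Z_{0i}(0,x)\,Z_{iK}(x,1).\tag{2}$$

We first show that $h_i$ has no sharp peaks.

*Lemma 1:* For each integer $J\ge1$ there are $\eta_J,C_J>0$ with the following property. Let $\eta\le\eta_J$ and $K\le(2\eta)^{-J}$. Divide $[0,1]$ into equal cells of length $\ell\le\eta/K$. Suppose that each $\mu_l$, $l\ne i$, has no mass at the cell endpoints and gives every cell a mass in $[(1-\eta)\ell,(1+\eta)\ell]$. Then $\sup h_i\le C_Jk\int_0^1h_i$.

*Proof:* Let $r=b-a-1$ and $S=y-x$. Count the strictly increasing sequences of cells inside $(x,y)$, and the weakly increasing sequences of cells that meet it. This gives

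$$(1-\eta)^r\big(S-(r+1)\ell\big)_+^r\le r!\,Z_{ab}(x,y)\le(1+\eta)^r\big(S+(r+1)\ell\big)^r\tag{3}$$

whenever Class $i$ is not involved.

By reflection, it suffices to bound $h_i(x)$ for $x\ge i/K$. Draw a chain $0=x_0<x_1<\dots<x_{i-1}<x$ from the normalized product measure, and put $S_M=x-x_{i-M}$.

Let $2\le M\le i$, $r=\lceil\eta M\rceil$, $0<c'<c\le1$ and $\eta\le c'/8$. Condition on $S_M=S\ge cM/K$, and put $s=c'r/K$. By (3), the conditional probability that $S_r<s$ is at most

$$\frac{Z_{i-M,i-r}(x-S,x)\,Z_{i-r-1,i}(x-s,x)}{Z_{i-M,i}(x-S,x)}\le e^{C\eta M/c}\binom{M-1}r\Big(\frac{2s}S\Big)^r\le\Big(\frac{2e^{1+C/c}c'}c\Big)^r.$$

Given $c$, choose $c'$ so that the last bracket is at most $1/(2J)$.

Start with $M=i$ and $c=1$, and iterate the step $(M,c)\mapsto(r,c')$. Since $r\le\max(1,2\eta M)$, we reach $M=1$ within $J$ steps. The resulting constants $c_1>\dots>c_J$ depend only on $J$, and we set $\eta_J=c_J/8$.

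It follows that $S_1\ge c_J/K$ with probability at least $1/2$. Hence $Z_{0i}(0,y)\ge Z_{0i}(0,x)/2$ for $x-c_J/K<y<x$. The other factor of $h_i$ is nonincreasing, so $\int h_i\ge c_Jh_i(x)/(2K)$. □

### B. COMPARISON OF LAPLACE TRANSFORMS

Let $\gamma_\nu$ be the gamma random measure on $[0,1]$ with intensity $\nu$. Its masses on disjoint sets are independent, and $\gamma_\nu(A)\sim\mathrm{Gamma}(\nu|A|)$. For $h\ge0$,

$$\mathbb E\exp\Big(-\frac1\nu\int h\,d\gamma_\nu\Big)=\exp\Big(-\int_0^1\nu\log(1+h/\nu)\Big).\tag{4}$$

Using independent gamma measures with consecutive integer intensities, define

$$Y_m=k!\,\Theta\Big(\frac{\gamma_m}m,\frac{\gamma_{m+1}}{m+1},\dots,\frac{\gamma_{m+k-1}}{m+k-1}\Big).$$

*Lemma 2:* Fix $\epsilon>0$. There is a constant $A$ such that, under $H_0$, for all large $n$, all $k\le n^{1-\epsilon}$ and all $u>0$,

$$\mathbb Ee^{-uY_n}-\frac kn\le\mathbb Ee^{-uW}\le\mathbb Ee^{-uY_{n_-}}+\frac1n,\qquad n_-=n-\lceil Ak\log n\rceil.\tag{5}$$

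*Proof:* Replace the empirical measures by normalized gamma measures one at a time. At step $i$, condition on the other measures, and put $h=uk!\,h_i$ and $P=\int_0^1n(1-e^{-h/n})$. With $\hat F_i$ in place, the conditional Laplace transform is $(1-P/n)^n$. This lies between $e^{-P}-1/n$ and $e^{-P}$.

For $\nu\ge n$ and $s\ge0$, we have $n(1-e^{-s/n})\le\nu\log(1+s/\nu)$, by comparing derivatives. Together with (4), this proves the first inequality.

For the second inequality, the intensities satisfy $n/2\le\nu\le n-(A\log n-1)k$. If $0\le s\le n-\nu$, then $\nu/(\nu+s)\le1-s/n\le e^{-s/n}$. Hence $P\ge\int\nu\log(1+h/\nu)$ whenever $\sup h\le n-\nu$, and the replacement can only increase the transform.

It remains to treat $\sup h>n-\nu$. Take $\eta=n^{-\epsilon/4}$, $J=\lceil8/\epsilon\rceil$ and $\ell=1/\lceil K/\eta\rceil$. Since $\eta^2n\ell\ge n^{\epsilon/4}/4$, Chernoff bounds show that the hypothesis of Lemma 1 fails with probability at most $n^{-3}$. Suppose that it holds, and let $h'=(n-\nu)h/\sup h$. Then $h'\le\min(h,n)$, so

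$$P\ge\frac12\int h'\ge\frac{n-\nu}{2C_Jk}\ge3\log n$$

for $A=6C_J+1$. The conditional transform is then at most $n^{-3}$. The total error is at most $2kn^{-3}\le1/n$. □

### C. REDUCTION TO EXPONENTIAL WEIGHTS

The intensities in $Y_m$ were chosen to make the next identity exact. Let $E_{ij}$ be independent standard exponential variables, and put

$$Q_m=\sum_{1\le j_1\le\dots\le j_k\le m}\ \prod_{i=1}^kE_{ij_i}.\tag{6}$$

*Lemma 3:* For all $k,m\ge1$, $Y_m$ has the law of $Q_m/\binom{m+k-1}k$.

*Proof:* Take a list $x_1,\dots,x_M$ and an increasing list $b_1,\dots,b_{M+k-1}$ with $b_j\ge x_j$. Let $Q(x;b)$ be the sum (6) with $M$ columns and independent weights $g_{ij}\sim\mathrm{Gamma}(b_{i+j-1}-x_j)$. A weight of shape zero is zero.

*Step 1: If $x_j<x_{j+1}\le b_j$, exchanging $x_j$ and $x_{j+1}$ preserves the law of $Q(x;b)$.* This is a beta–gamma argument of the kind behind the Burke property of polymers [8], [15].

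Write $p_i=g_{ij}$, $q_i=g_{i,j+1}$, $\delta=x_{j+1}-x_j$ and $s_i=b_{i+j-1}-x_{j+1}$. Then $p_i\sim\mathrm{Gamma}(s_i+\delta)$ and $q_i\sim\mathrm{Gamma}(s_{i+1})$. Take an independent $B_1\sim\mathrm{Beta}(s_1,\delta)$, with $B_1=0$ if $s_1=0$. Define

$$p_i'=B_ip_i,\qquad q_i'=q_i+(1-B_i)p_i,\qquad B_{i+1}=q_i/q_i'.$$

For two independent gamma variables, the sum is independent of the proportions. It follows by induction on $i$ that $p_1',q_1',\dots,p_i',q_i',B_{i+1}$ are independent, with

$$p_i'\sim\mathrm{Gamma}(s_i),\qquad q_i'\sim\mathrm{Gamma}(s_{i+1}+\delta),\qquad B_{i+1}\sim\mathrm{Beta}(s_{i+1},\delta).$$

So the new columns have the exchanged parameters. Moreover,

$$p_i'+q_i'=p_i+q_i,\qquad q_i'p_{i+1}'=q_ip_{i+1}.\tag{7}$$

Let $D(p)$ be the matrix indexed by $0,\dots,k$ whose only nonzero entries are $p_i$ at $(i-1,i)$. Then $Q(x;b)$ is the $(0,k)$ entry of $\prod_j(I-D(g_{\cdot j}))^{-1}$. By (7), the product $(I-D(q))(I-D(p))$ is unchanged. This proves the claim.

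*Step 2.* For $M>m$, take $x_j=j/M$ and $b_l=(l+m)/M$. The shapes in row $i$ are all $(m+i-1)/M$. We may therefore let $g_{ij}$ be the $\gamma_{m+i-1}$-mass of the $j$th of $M$ equal cells. Independent gamma measures almost surely share no atoms, so $Q(x;b)\to\Theta(\gamma_m,\dots,\gamma_{m+k-1})$ as $M\to\infty$.

On the other hand, $x_{m+1}=b_1$, and Step 1 lets us move this parameter to the front. Then $g_{11}=0$, so the first column is never used. We may delete it, together with $b_1$.

After $M-m$ such deletions, the lists are $x_j=j/M$ for $j\le m$ and $b_l=1+l/M$. The shapes are now $1+(i-1)/M$, so the law tends to that of $Q_m$. Thus $\Theta(\gamma_m,\dots,\gamma_{m+k-1})$ has the law of $Q_m$, and normalizing completes the proof. □

### D. A DETERMINANTAL PROCESS

Put $G(w)=w^m\,\Gamma(1+w)^{k-1}$.

*Lemma 4:* For $k\ge2$, there is a determinantal point process $t_1,\dots,t_m$ on $\mathbb R$ such that

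$$\mathbb Ee^{-sQ_m}=\mathbb E\prod_{i=1}^m\frac1{1+se^{t_i}},\qquad s>0.\tag{8}$$

Its kernel is

$$L(t,t')=\frac1{(2\pi\mathrm i)^2}\oint dv\int dw\,\frac{G(w)}{G(v)}\,\frac{e^{-wt+vt'}}{w-v},\tag{9}$$

where $v$ runs counterclockwise on any circle about $0$, and $w$ runs upward on any vertical line to its right.

*Proof:* Note that $G(w)=\Gamma(1+w)^{m+k-1}/\Gamma(w)^m$. By O'Connell and Ortmann [9, Proposition 3.1 and Eq. (4.1)], $\mathbb Ee^{-sQ_m}$ is the Fredholm determinant $\det(I+\mathcal K)$ on the circle $|v|=1/4$, where

$$\mathcal K(v,v')=\frac1{(2\pi\mathrm i)^2}\int_{\Re w=1/2}\frac{\pi s^{w-v}}{\sin\pi(v-w)}\,\frac{G(w)}{G(v)}\,\frac{dw}{w-v'}.$$

The function $G$ is analytic for $\Re w>-1$, decays exponentially in vertical strips, and has a zero of order $m$ at $0$. Under these conditions, Cafasso and Claeys [16, Theorems 1.2 and 1.7] identify the determinant with the right side of (8), taken under a possibly signed measure of total mass one. This measure has correlation kernel (9) and density proportional to

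$$\prod_{i<j}(t_j-t_i)\ \det\big[(-1)^{j-1}\omega^{(j-1)}(t_i)\big]_{i,j=1}^m,\qquad\int e^{wt}\omega(t)\,dt=\Gamma(1+w)^{k-1}.\tag{10}$$

We check positivity by the usual argument for Pólya frequency functions [17]. The function $\omega$ is the $(k-1)$-fold convolution of $\omega_1(t)=e^{t-e^t}$. The kernel $\omega_1(t-y)=e^te^{-y}\exp(-e^te^{-y})$ is totally positive, and convolution preserves this property. So $\det[\omega(t_i-y_j)]\ge0$ for increasing $t_i$ and $y_j$. Dividing by $\prod_{i<j}(y_j-y_i)$ and letting $y\to0$ shows that (10) is nonnegative.

Finally, $0$ is the only pole of $1/G$, so the contours may be moved as stated. □

## IV. NULL DISTRIBUTION OF $\hat\theta$

### A. ASYMPTOTICS OF THE SOLVABLE MODEL

For $0<\tau<\infty$, put

$$\Phi_\tau(r)=\mathbb E\prod_i\big(1+e^{(\tau/2)^{1/3}(\mathfrak a_i-r)}\big)^{-1},$$

and put $\Phi_\infty=F_{\rm TW}$.

*Lemma 5:* Let $m\to\infty$, $k/m\to0$ and $T_m=k^3/m^2\to\tau\in(0,\infty]$. There are $\sigma\sim(T_m/2)^{1/3}$ and

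$$b_m=-\frac{T_m}{24}+\frac12\log(2\pi T_m)+\mathcal O\Big(\frac{kT_m}m\Big)+o(1)\tag{11}$$

such that $\mathbb E\exp(-e^{-b_m-\sigma r}Y_m)\to\Phi_\tau(r)$ for every real $r$.

*Proof:* *Step 1: The critical point.* Put $\kappa=k-1$, and let $\psi$ be the digamma function. Define $\lambda>0$ and $t_*$ by

$$m=\kappa\lambda^2\psi'(1+\lambda)=\kappa\sum_{j\ge1}\frac{\lambda^2}{(\lambda+j)^2},\qquad t_*=\frac m\lambda+\kappa\psi(1+\lambda).$$

Let $m'=m+\kappa/2$. We have $\psi(1+\lambda)=\log\lambda+\frac1{2\lambda}-\frac1{12\lambda^2}+\mathcal O(\lambda^{-4})$, with the corresponding expansion of $\psi'$. These give $\lambda=m'/\kappa+\mathcal O(1/\lambda)$ and

$$t_*=\kappa+\kappa\log\frac{m'}\kappa-\frac{\kappa^3}{12m'^2}+\mathcal O(k^5/m^4).$$

Expanding about $m'$ also gives

$$\log\binom{m+k-1}k=k\log m'-\frac{k(k^2-1)}{24m'^2}-\log k!+\mathcal O(k^5/m^4).$$

By Stirling's formula, $b_m=t_*-\log\binom{m+k-1}k$ satisfies (11).

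Define $g$ by $e^{g(w)}=G(w)e^{-t_*(w-\lambda)}/G(\lambda)$. The series for $\psi$ yields

$$g'(w)=(w-\lambda)^2\sum_{j\ge1}\frac{c_j}{w(w+j)},\qquad c_j=\frac{\kappa j}{(\lambda+j)^2}.\tag{12}$$

Set $\sigma^3=\sum_jc_j/(\lambda(\lambda+j))$. Then $\sigma^3\sim\kappa/(2\lambda^2)\sim T_m/2$, and $\lambda\sigma$ is of order $m^{1/3}$. By (12), $g(\lambda+z/\sigma)\to z^3/3$ locally uniformly.

*Step 2: The contours.* Fix $a\in(0,1]$ with $4a\le\sigma$ for all large $m$, and put $d=a/\sigma$. On the line $w=\rho+\mathrm iy$, where $\rho=\lambda+d$, (12) gives

$$-\partial_y\Re g=\sum_jc_j\,\frac{y\,[\,d(2\lambda\rho+j\lambda+j\rho)+y^2(2\lambda+j)\,]}{|w|^2\,|w+j|^2}.$$

This is at least $a\sigma^2y/8$ for $0\le y\le\lambda$, and at least $(\lambda\sigma)^3/(16y)$ for $y\ge\lambda$. Hence

$$|e^{g(w)}|\le C\exp\Big(-\frac{a\sigma^2}{16}\min(y^2,\lambda^2)\Big)\min\Big(1,\frac{\lambda^2}{y^2}\Big).\tag{13}$$

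On the circle $v=\rho'e^{\mathrm i\vartheta}$, where $\rho'=\lambda-d$, we have $|v+j|\le\lambda+j-d$. For $0<\vartheta<\pi$, therefore,

$$\partial_\vartheta\Re g=\rho'\sin\vartheta\sum_jc_j\Big(\frac{(\lambda+j)^2}{|v+j|^2}-1\Big)\ge2a\rho'\lambda\sigma^2\sin\vartheta.$$

Consequently, for $\xi'\ge-a\lambda\sigma$,

$$\big|e^{-g(v)+\sigma(v-\lambda)\xi'}\big|\le Ce^{-a\xi'}\exp\big(-a\rho'\lambda\sigma^2(1-\cos\vartheta)\big).\tag{14}$$

*Step 3: The limit.* After conjugation, the points $\xi_i=(t_i-t_*)/\sigma$ have kernel

$$\tilde L(\xi,\xi')=\frac\sigma{(2\pi\mathrm i)^2}\oint\!\!\int e^{g(w)-g(v)-\sigma(w-\lambda)\xi+\sigma(v-\lambda)\xi'}\,\frac{dw\,dv}{w-v}.$$

Since $|w-v|\ge2a/\sigma$, (13) and (14) give

$$|\tilde L(\xi,\xi')|\le Ce^{-a(\xi+\xi')}\qquad(\xi,\xi'\ge-a\lambda\sigma).\tag{15}$$

They also justify dominated convergence after rescaling about $\lambda$. The pointwise limit is the Airy kernel

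$$\frac1{(2\pi\mathrm i)^2}\int_{-a+\mathrm i\mathbb R}\int_{a+\mathrm i\mathbb R}e^{w^3/3-w\xi-v^3/3+v\xi'}\,\frac{dw\,dv}{w-v}.$$

By Lemmas 3 and 4, the transform in the statement equals $\mathbb E\prod_i(1+e^{\sigma(\xi_i-r)})^{-1}$. Fix $M>|r|$, and keep only the factors with $\xi_i>-M$. By (15) and Hadamard's inequality, the Fredholm series of this truncated expectation converges to its Airy counterpart.

The omitted factors change the expectation by at most

$$\mathbb E\sum_{\xi_i\le-M}e^{\sigma(\xi_i-r)}\le C\int_{-\infty}^{-M}e^{4a(\xi-r)-2a\xi}\,d\xi+me^{-\sigma(a\lambda\sigma+r)}.$$

The last term covers the points below $-a\lambda\sigma$ and tends to zero. Letting $M\to\infty$ completes the proof. □

### B. LIMIT LAWS OF THE SAMPLE VUS

*Theorem 1:* Assume $H_0$, and let $n\to\infty$.

(a) If $T\to\tau\in(0,\infty)$, then $k!\,\hat\theta\Rightarrow\sqrt{2\pi\tau}\,\mathcal Z(\tau,0)$.

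(b) If $T\to\infty$ and $k=o(n^{7/9}/\log^{1/3}n)$, then for every real $r$,

$$\mathbb P\left(\frac{\log(k!\,\hat\theta)+T/24}{(T/2)^{1/3}}\le r\right)\to F_{\rm TW}(r).$$

(c) If $T\to\infty$ and $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then $T^{-1}\log(k!\,\hat\theta)\to-1/24$ in probability.

*Proof:* Lemma 2 applies in all three cases. For $m=n$ and $m=n_-$, we have $T_m=T(1+\mathcal O(k\log n/n))$. So (11) gives

$$b_m=-\frac T{24}+\frac12\log(2\pi T)+\mathcal O\Big(\frac{Tk\log n}n\Big)+o(1).\tag{16}$$

The transforms in Lemma 5 are monotone in $r$, and their limits are continuous. We may therefore replace $r$ by any sequence tending to $r$.

In case (a), Lemma 5, (16) and (1) show that both bounds in (5) tend to $\mathbb E\exp(-u\sqrt{2\pi\tau}\,\mathcal Z(\tau,0))$. Convergence of Laplace transforms proves (a).

In case (b), the assumption on $k$ is equivalent to $Tk\log n/n=o(T^{1/3})$. Hence

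$$\mathbb E\exp\big(-We^{T/24-(T/2)^{1/3}r}\big)\to F_{\rm TW}(r).$$

The function $x\mapsto\exp(-e^{(T/2)^{1/3}(x-r)})$ tends to $\mathcal I(x<r)$, uniformly away from $r$. Since $F_{\rm TW}$ is continuous, (b) follows.

In case (c), $b_m=-T/24+o(T)$ and $\sigma=o(T)$. For each $\delta>0$, $\mathbb E\exp(-We^{(1/24\pm\delta)T})$ therefore tends to $0$ for the upper sign and to $1$ for the lower sign. This proves (c). □

*Remark 2:* The unbiased variance estimator of [5] can be written as $\hat\sigma^2=\hat\theta^2-\hat q$. Here $\hat q\ge0$ is the fraction of pairs of disjoint $k$-tuples in which both tuples are increasing. The Wald interval $\hat\theta\pm z\sqrt{\max(\hat\sigma^2,0)}$ thus lies below $(1+z)\hat\theta$. In case (c) its coverage tends to zero, although both $\hat\theta$ and $\hat\sigma^2$ are unbiased.

## V. A CONFIDENCE INTERVAL BASED ON DYNAMIC PROGRAMMING

Sort the pooled sample. For $0\le i<j\le K$ and $0\le s\le t\le N$, let $C_{ij}(s,t)$ count the chains of Classes $i+1,\dots,j-1$ with all ranks in $(s,t]$. Set $C_{i,i+1}=1$. Define

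$$R_0(t)=1,\qquad R_j(t)=\sum_{i=0}^{j-1}\ \max_{0\le s\le t}R_i(s)\,C_{ij}(s,t),\qquad\theta^+=\frac{R_K(N)}{n^k}.\tag{17}$$

As the proof below shows, $R_K(N)$ bounds the number of complete chains after one arbitrary observation is added to each class. For $0<\alpha<1$, put

$$[\theta_L,\theta_U]=\Big[\frac\alpha2\,\hat\theta,\ \frac2\alpha\,\theta^+\Big].\tag{18}$$

*Theorem 2:* (a) For all $k$, $n$ and continuous $F_1,\dots,F_k$, the interval (18) contains $\theta$ with probability at least $1-\alpha$.

(b) It can be computed with $\mathcal O(N^2)$ arithmetic operations and comparisons.

(c) Under $H_0$, for fixed $\alpha$ and $\epsilon>0$, if $n\to\infty$ with $n^{2/3}\le k\le n^{1-\epsilon}$, then $\log(\theta_U/\theta_L)=\mathcal O_P(T\log^4n)$.

*Proof of (a):* We use the exchangeability device of conformal prediction [18]. Add an independent $X_i'\sim F_i$ to each class, and put $X_0'=-\infty$ and $X_K'=\infty$. Let $s_j$ be the number of original observations below $X_j'$. Let $A_j$ count the chains of Classes $1,\dots,j-1$ below $X_j'$ in the enlarged sample, with $A_0=A_1=1$.

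Sort these chains by the last class $i$ in which they use the added observation, taking $i=0$ if there is none. This gives

$$A_j\le\sum_{i<j,\ s_i\le s_j}A_i\,C_{ij}(s_i,s_j).$$

By induction, $A_j\le R_j(s_j)$. In particular, $A_K\le n^k\theta^+$.

By exchangeability within classes, all $(n+1)^k$ tuples play the same role. With the convention $0/0=0$,

$$\mathbb E\,\frac{\mathcal I(X_1'<\dots<X_k')}{A_K}=\frac{\mathbb P(A_K>0)}{(n+1)^k}\le n^{-k}.$$

Since $\theta^+$ is independent of the added observations, $\mathbb E(\theta/\theta^+)\le1$. Also $\mathbb E\hat\theta=\theta$. By Markov's inequality, each endpoint fails with probability at most $\alpha/2$. □

*Proof of (b):* Each $R_i$ is nondecreasing, so the term $i=j-1$ in (17) is $R_{j-1}(t)$. For $j\ge i+2$, it suffices to maximize over the $n$ values of $s$ for which rank $s+1$ belongs to Class $i+1$. This maximum changes only at ranks $t$ of Class $j-1$.

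Process $i=0,1,\dots$ in order. For each relevant $s$, sweep once through $t$. A rank of Class $l>i$ needs the single update $C_{i,l+1}\leftarrow C_{i,l+1}+C_{il}$, as in [5], and one comparison with the maximum stored for that rank. Each $i$ costs $\mathcal O(nN)$, and the total is $\mathcal O(N^2)$. □

*Proof of (c):* *Step 1: A product bound.* Form $Z_{ij}$ from the empirical measures, and put

$$V_{ij}(x,y)=k^{j-i}e^{-k(y-x)}Z_{ij}(x,y).$$

Let $V_{ij}^*$ be $e^4$ times the maximum of $V_{ij}(x,y)$ over $x<y$ in $\{0,1/k,\dots,1\}$.

Since $N^{-1/2}=o(1/k)$, with probability tending to one the observation of rank $t$ is within $1/k$ of $t/N$ for every $t$. The ranks in $(s,t]$ then lie between grid points $x<y$ with $k(y-x)\le(t-s)/n+4$. Hence

$$C_{ij}(s,t)\le n^{j-i-1}k^{-(j-i)}e^{(t-s)/n}\,V_{ij}^*.$$

Insert this in (17), and use $k!\,e^kk^{-K}\le2$. On the event above,

$$k!\,\theta^+\le2\Xi,\qquad\Xi=\sum_{r\ge0}n^{-r}\sum_{0=i_0<\dots<i_{r+1}=K}\ \prod_{l=0}^rV^*_{i_li_{l+1}}.\tag{19}$$

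The factors in each product use disjoint classes, so they are independent.

*Step 2: Moments.* Let $p=\log n$ and $u_d=\sup_{x<y}\|V_{0d}(x,y)\|_p^2<\infty$. Let $q_d$ be the gamma density with shape $d$ and rate $k$, so that $q_d\le k/\sqrt d$. Revealing the classes in order gives the martingale decomposition

$$V_{0d}(x,y)=q_d(y-x)+\sum_{j=1}^{d-1}D_j,\qquad D_j=\int_x^yV_{0j}(x,v)\,q_{d-j}(y-v)\,\big(\hat F_j(dv)-dv\big).$$

Rosenthal's inequality, in the form of [19], states that for a fixed function $h$,

$$\Big\|\int h\,d\hat F_j-\int_0^1h\Big\|_p\le C\Big(\sqrt{p/n}\,\|h\|_{L^2[0,1]}+pn^{1/p-1}\|h\|_{L^p[0,1]}\Big).$$

Apply it conditionally on the earlier classes, and then use Minkowski's inequality. Since $pk\le n$,

$$\|D_j\|_p^2\le Cu_j\Big(\frac{pk}{n\sqrt{d-j}}+\frac{p^2k^2}{n^2(d-j)}\Big)\le\frac{Cpk\,u_j}{n\sqrt{d-j}}.$$

For $p\ge2$ and $\mathbb E(Y\mid X)=0$, one has $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ [20]. Therefore

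$$u_d\le\frac{k^2}d+\frac{Cp^2k}n\sum_{j<d}\frac{u_j}{\sqrt{d-j}}.\tag{20}$$

*Step 3: Summation.* Put $z=Ap^4k^2/n^2$, where $A$ is a large constant. Multiply (20) by $e^{-zd}$, sum over $d\le K$, and use $\sum_{d\ge1}e^{-zd}d^{-1/2}\le\sqrt{\pi/z}$. This gives

$$\sum_{d\le K}e^{-zd}u_d\le2k^2(1+\log K).$$

The grid has at most $K^2$ pairs, so $\mathbb EV_{0d}^*\le e^4K^{2/p}\sqrt{u_d}\le C\sqrt{u_d}$. By the Cauchy–Schwarz inequality,

$$\sum_{d\le K}e^{-zd}\,\mathbb EV^*_{0d}\le Ck\sqrt{p/z}\le n/2.$$

It follows that $\mathbb E\Xi\le e^{zK}\sum_rn^{-r}(n/2)^{r+1}=ne^{zK}$. By (19), Markov's inequality and $T\ge1$, we have $\log(k!\,\theta^+)\le CT\log^4n$ with probability tending to one.

Finally, Theorem 1(a) and (c), applied along subsequences, give $\log W=\mathcal O_P(T)$. Here we use $\mathcal Z(\tau,0)>0$ almost surely, which follows from (1) on letting $u\to\infty$. This proves (c). □

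## VI. A LOWER BOUND FOR ALL PROCEDURES

One might hope to subtract the displacement $T/24$ and obtain an interval of logarithmic length about $T^{1/3}$. The next theorem rules this out.

Let $\mathcal P$ be the set of $k$-tuples of densities on $[0,1]$ with $|f_i-1|\le k^2/n^2$ for every $i$.

*Theorem 3:* For each $\delta\in(0,1)$ there are $c,T_0>0$ with the following property. If $k\le n$ and $T\ge T_0$, there is a prior on $\mathcal P$ under which, almost surely,

$$\log(k!\,\theta)\ge\Delta:=cT/\log^3T,$$

while the marginal law of the data is within $\delta$ of the uniform null law in total variation. Consequently:

(a) Any interval $[\theta_1,\theta_2]\subset[0,\infty)$ with coverage at least $1-\alpha$ throughout $\mathcal P$ satisfies $\log(\theta_2/\theta_1)\ge\Delta$ with probability at least $1-2\alpha-\delta$ under the uniform null law.

(b) Any estimator of $\log\theta$ errs by at least $\Delta/2$ with worst-case probability over $\mathcal P$ at least $(1-\delta)/2$.

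*Proof:* We raise the densities slightly along a random tube. The tube follows an unpredictable path of the type built by Häggström and Mossel [21]. Arias-Castro *et al.* [22] used such paths for detection lower bounds. Here the path must also have small enough energy for increasing chains to follow it.

*Step 1: The prior.* Let $A=A(\delta)\ge1$ be large, and put

$$B=\lceil A(n/k)^2\log^3T\rceil,\qquad m=\lfloor K/(2B)\rfloor,\qquad J=\lceil\log_2m\rceil.$$

For large $T_0$, $m$ is large and of order $T/(A\log^3T)$, and $J\le C\log T$. Let $\xi_{jl}$ be independent and uniform on $[-1,1]$. Set $\phi_0=0$ and

$$\phi_i-\phi_{i-1}=\frac1{\sqrt{BJ}}\sum_{j=0}^{J-1}\xi_{j,\lceil i/(2^jB)\rceil},\qquad1\le i\le mB.$$

The path is linear on each block of $B$ classes. Its block increments $v_l=\phi_{lB}-\phi_{(l-1)B}$ satisfy $|v_l|\le\sqrt{BJ}$ and $\mathbb Ev_l^2=B/3$. So the event $\mathcal G=\{\sum_{l\le m}v_l^2\le mB\}$ has probability at least $2/3$.

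Draw $\phi$ conditionally on $\mathcal G$. For $i\le mB$, define

$$I_i=\{x\in[0,1]:|Kx-i-\phi_i|\le3\sqrt B\},\qquad f_i(x)=1+\beta\big(\mathcal I(x\in I_i)-|I_i|\big).$$

Let $f_i=1$ for the other classes. Here $\beta=A_0/B$, where the absolute constant $A_0$ is chosen below. For large $T_0$, we have $\beta\le\min(1/4,k^2/n^2)$ and $|I_i|\le6\sqrt B/K\le1/4$.

*Step 2: The volume increases.* Let $U_1<\dots<U_k$ be uniform order statistics, so that $k!\,\theta=\mathbb E\prod_if_i(U_i)$. Put $y_i=KU_i-i$ and $y_0=y_K=0$. Take knots $i_l=lB$ for $0\le l<2m$, and $i_{2m}=K$. The gaps $d_l=i_l-i_{l-1}$ lie in $[B,3B]$. Define

$$\mathcal A=\big\{|y_{i_l}-\phi_{\min(l,2m-l)B}|\le\sqrt B\ \text{ for }0<l<2m\big\}.$$

Let $\varphi_d$ be the $\mathrm{Gamma}(d)$ density. The interior knot values have joint density

$$\frac1{\varphi_K(K)}\prod_{l=1}^{2m}\varphi_{d_l}(d_l+y_{i_l}-y_{i_{l-1}}).$$

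Stirling's formula gives $\varphi_K(K)\le K^{-1/2}$, and $\varphi_d(d+s)\ge c_0d^{-1/2}e^{-s^2/d}$ for $|s|\le d/2$, with $c_0$ absolute.

On $\mathcal A$, each increment of $y$ between knots has size at most $\sqrt B(\sqrt J+2)\le B/2$. Because $\mathcal G$ holds, the squares of these increments sum to at most $20mB$. Hence, for an absolute constant $C_1$,

$$\mathbb P(\mathcal A)\ge\sqrt K\,(2\sqrt B)^{2m-1}\big(c_0/\sqrt{3B}\big)^{2m}e^{-20m}\ge e^{-C_1m}.$$

Given the knot values, the points inside each block are uniform order statistics. On $\mathcal A$, for $i\le mB$, the conditional mean of $y_i$ is therefore within $\sqrt B$ of $\phi_i$. Its conditional variance is at most $(3B/2)^2/(4B)\le B$. By Chebyshev's inequality, $\mathbb P(U_i\in I_i\mid\mathcal A)\ge3/4$.

Since $\log(1+s)\ge s-s^2$ for $|s|\le1/4$, it follows that $\mathbb E(\log f_i(U_i)\mid\mathcal A)\ge\beta/2-\beta^2\ge\beta/4$. Jensen's inequality now gives

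$$\log(k!\,\theta)\ge-C_1m+mB\beta/4=m$$

for $A_0=4(C_1+1)$. This is the required bound on $\theta$.

*Step 3: The data do not reveal the tube.* Let $\phi$ and $\phi'$ be independent unconditioned paths, and put $O_i=\{|\phi_i-\phi_i'|\le6\sqrt B\}$. Since $\int f_if_i'\le1+\beta^2|I_i\cap I_i'|$,

$$\Big(\int f_if_i'\Big)^n\le1+z\,\mathcal I(O_i),\qquad z=e^{6n\beta^2\sqrt B/K}-1\le C\,\frac nk\,B^{-3/2}.$$

Removing the conditioning on $\mathcal G$ for both paths costs a factor of at most $9/4$. So the chi-squared divergence of the mixture from the null law satisfies

$$\chi^2\le\frac94\,\mathbb E\Big[\prod_{i\le mB}\big(1+z\,\mathcal I(O_i)\big)-1\Big].\tag{21}$$

Let $\mathcal F_i$ be generated by the variables $\xi_{jl}$ and $\xi'_{jl}$ that enter the first $i$ increments. Suppose that $2B\le d\le mB-i$, and take the largest $j$ with $2^{j+1}B\le d$. The indices $i+1,\dots,i+d$ contain a whole group of $2^jB>d/4$ indices that share one variable $\xi_{jl}$.

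This variable is independent of $\mathcal F_i$ and enters $\phi_{i+d}$ with coefficient $2^jB/\sqrt{BJ}$. Conditioning on all the other variables gives $\mathbb P(O_{i+d}\mid\mathcal F_i)\le24B\sqrt J/d$. Hence, for every $i\ge0$,

$$\sum_{i<i'\le mB}\mathbb P(O_{i'}\mid\mathcal F_i)\le D:=CBJ^{3/2}.$$

Expanding the product in (21) and conditioning successively gives $\chi^2\le\frac94\sum_{r\ge1}(zD)^r$. Moreover,

$$zD\le C\,\frac nk\,J^{3/2}B^{-1/2}\le C/\sqrt A.$$

For large $A$, the total variation distance is at most $\sqrt{\chi^2}\le\delta$.

*Step 4: The consequences.* Under the mixture, $\theta_2\ge e^\Delta/k!$ with probability at least $1-\alpha$. The same event has null probability at least $1-\alpha-\delta$. Also $\theta_1\le1/k!$ with null probability at least $1-\alpha$. This proves (a).

For (b), consider the test that rejects when the estimate exceeds $\Delta/2-\log k!$. Its error probabilities under the null law and under the mixture sum to at least $1-\delta$. □

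## VII. DISCUSSION

### A. RANGE OF THE TRACY–WIDOM LIMIT

The exponent $7/9$ comes from the method. The two comparison models in (5) have intensities that differ by a relative amount of order $k\log n/n$. Their centers therefore differ by about $Tk\log n/n$, which must be smaller than $T^{1/3}$. We expect a Tracy–Widom limit, with a corrected center, for larger $k=o(n)$, but we have not proved it.

### B. SCOPE OF THE INTERVAL

The coverage in Theorem 2 holds for all continuous distributions with equal sample sizes. Near-optimality of the length is proved only under $H_0$, and a logarithmic gap remains between Theorems 2 and 3.

The endpoint ratio in (18) is always at least $4/\alpha^2$. The interval is therefore meant for the many-class regime and is not a replacement for the Wald interval at fixed $k$. We have not optimized constants or run numerical experiments.

## VIII. CONCLUSION

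Once $k$ reaches the order of $n^{2/3}$, the mean and variance of the sample VUS no longer describe its null behavior. In the ranges stated in Theorem 1, it has a KPZ limit at this threshold and, beyond it, a logarithmic displacement $-k^3/(24n^2)$ with Tracy–Widom fluctuations. Valid inference remains possible through the dynamic program (17). For $n^{2/3}\ll k\le n^{1-\epsilon}$, the best null logarithmic length of a distribution-free interval is $k^3/n^2$ up to logarithmic factors, and the interval (18) attains this rate.
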